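# Undecidability of Maximum-Entropy Abduction with Unbounded Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic logic $\mathsf{FP}$, observed frequencies are explained using probabilities from $\{0,\frac1n,\ldots,1\}$, and competing distributions are ranked by entropy. We ask what happens when the precision $n$ is not fixed in advance. We prove that it is then undecidable whether some probabilities of the hypotheses make the observation true in the entropy-maximal distributions of precision $n$. This holds for one fixed finite theory of linear constraints and a single hypothesis. We then allow several hypotheses and rank distributions by any cost $\sum_w g(\mu(w))$, where $g$ is continuous and strictly convex on $[0,1]$ and analytic on $(0,1)$. For linear theories, the problem is decidable if and only if $g$ is quadratic. For arbitrary $\mathsf{FP}$-theories, it is undecidable for every such $g$. Finally, maximum-entropy abduction over real-valued distributions is undecidable when the hypotheses are conditionals that receive rational probabilities.

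## 1 Introduction

An abduction problem consists of a theory, an observation, and a set of hypotheses. A solution is a statement about the hypotheses that is consistent with the theory and, together with it, yields the observation. In propositional logic there are only finitely many candidates, so the literature concentrates on complexity (Eiter and Gottlob 1995). Once solutions assign *probabilities* to hypotheses, there are infinitely many candidates, and decidability itself is in question.

**Explaining Frequencies.** Flaminio, Inoue, and Kozhemiachenko (2026) formalise the explanation of frequencies in $\mathsf{FP}$. A *sufficient* solution bounds the probabilities of hypotheses so that every compatible distribution satisfies the observation. A *full* solution is a single distribution, and full solutions of higher entropy are preferred. To keep the set of solutions finite, each problem comes with a set of permitted values $\mathcal V_n=\{0,\frac1n,\ldots,1\}$. The tasks they study then lie within the second level of the polynomial hierarchy. Among the topics they leave open are relevance with respect to full solutions and preference principles other than entropy.

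**Reasoning under Maximum Entropy.** Selecting a distribution by its entropy (Jaynes 1957) has been part of probabilistic logic since Nilsson (1986). Paris and Vencovská (1990) justify it axiomatically, and Dubois, Gilio, and Kern-Isberner (2008) apply it to abduction. The computational results known to us treat the probabilities in the knowledge base as given. Tatti (2006) shows that querying the entropy-maximal distribution is $\mathsf{PP}$-hard. Straszak and Vishnoi (2019) give conditions under which it can be approximated efficiently with a counting oracle.

**Undecidability.** Probabilistic reasoning is undecidable with first-order quantifiers (Abadi and Halpern 1994), and with conditional independence over variables of unbounded range (Li 2023). Integer programming is undecidable with quadratic constraints (Jeroslow 1973). Our main theorem uses none of these features: the set of worlds is finite and fixed, and all constraints are linear.

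**Contributions.** We study abduction in which the observation need only hold in the *preferred* distributions. The following example shows why this is useful.

**Example 1.** A railway reports that frost and heavy traffic coincided on at least 20% of days. Each is known to occur on at most half of the days. No statement about their separate frequencies entails the report, since they could always occur on different days. Yet "frost on 50% of days, heavy traffic on 40%" is a natural explanation, and the entropy-maximal distribution with these frequencies does satisfy the report.

Nothing in such a situation prescribes $n$. We determine what happens to decidability when it is left free.

1. Solution existence under maximum entropy is $\Sigma^0_1$-complete, even for a fixed linear theory and one hypothesis (Theorem 1). Hence the required precision has no computable bound. It is also undecidable whether some observed frequency of a given event has an entropy-maximal full solution that makes another event certain.
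2. With several hypotheses, we classify the separable, strictly convex, analytic preferences. On linear theories, least squares is the only decidable one (Theorem 2). On arbitrary $\mathsf{FP}$-theories, none is decidable (Theorem 3).
3. Over real-valued distributions, maximum-entropy abduction with conditional hypotheses and rational constants is undecidable, even with the empty theory (Theorem 4).

Complete proofs are in the appendix.

## 2 Probabilistic Łukasiewicz Logic

Fix a finite set of propositional variables. A *world* is a subset of it. A distribution $\mu$ on worlds gives each classical formula $\phi$ a probability $\mathsf{Pr}(\phi)$. Formulas of $\mathsf{FP}$ are built from $\mathsf{Pr}(\phi)$ and $\mathsf{Pr}(\phi)\diamond c$, with $c$ rational and $\diamond\in\{\le,<,\ge,>\}$, using the Łukasiewicz connectives and $\triangle$. A distribution is a *model* of a formula if it gives it value $1$.

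**Definition 1.** A *linear constraint* is a condition $\sum_i c_i\mathsf{Pr}(\phi_i)\diamond c$ with rational coefficients, or the corresponding equation. A *linear theory* is a finite set of linear constraints.

We need only the following property of $\mathsf{FP}$.

**Fact 1** (Baldi, Cintula, and Noguera 2020). There are effective translations, preserving models, in both directions between $\mathsf{FP}$-formulas and Boolean combinations of linear constraints.

We therefore treat linear constraints as $\mathsf{FP}$-formulas.

**Definition 2.** Let $\mathsf H$ be a finite set of conjunctions of literals. A *probabilistic interval term* (PIT) over $\mathsf H$ is a conjunction of formulas $\mathsf{Pr}(\tau)\diamond c$ with $\tau\in\mathsf H$. We write $\mathsf{Pr}(\tau)\approx c$ for the conjunction of the two non-strict bounds. An *$n$-model* is a model in which every world has its probability in $\mathcal V_n$.

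Thus an $n$-model is the frequency table of $n$ records. Our lower bounds start from the Davis–Putnam–Robinson–Matiyasevich theorem.

**Fact 2** (see Matiyasevich 1993). For every recursively enumerable set $S$ of positive integers, there is an integer polynomial $P$ such that a positive integer $a$ is in $S$ iff $P(a,z)=0$ for some $z\in\mathbb Z^s$.

By the usual introduction of auxiliary unknowns, $S$ is also the set of values of $z_1$ in the positive integer solutions of a *normal system*. This is a finite set of equations $z_i=1$, $z_i+z_j=z_k$, and $z_iz_j=z_k$, with $i,j,k$ distinct.

## 3 Entropic Abduction in $\mathsf{FP}$

We begin with the notions of Flaminio et al. (2026), detaching the precision from the problem.

**Definition 3.** An *abduction problem* is a triple $\langle\Gamma,\delta,\mathsf H\rangle$ of a finite $\mathsf{FP}$-theory, an $\mathsf{FP}$-formula, and a finite set of conjunctions of literals. Worlds are taken over the variables of the problem. At precision $n$:

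- a *sufficient solution* is a PIT $\eta$ over $\mathsf H$ with constants in $\mathcal V_n$ such that $\Gamma\cup\{\eta\}$ has a model and all its models satisfy $\delta$;
- a *full solution* is a description of an $n$-model of $\Gamma\cup\{\delta\}$;
- a full solution is *concise* if it lists at most $k+1$ worlds, where $k$ is the number of events in the problem;
- a *concise entropy-maximal* (CEM) solution is a full solution whose entropy no concise full solution exceeds.

Next, we let the preference between distributions take part in the entailment.

**Definition 4.** A *cost function* is a continuous, strictly convex $g:[0,1]\to\mathbb R$ that is real analytic on $(0,1)$. The *cost* of $\mu$ is $\sum_w g(\mu(w))$.

A *$g$-solution at precision $n$* is a PIT $\eta$ over $\mathsf H$ with constants in $\mathcal V_n$ such that

- $\Gamma\cup\{\eta\}$ has an $n$-model, and
- every $n$-model of $\Gamma\cup\{\eta\}$ of least cost satisfies $\delta$.

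For $g(x)=x\ln x$, we speak of *entropic solutions* and *entropy-maximal $n$-models*. A problem *has* a solution if it has one at some precision.

**Example 2.** We formalise Example 1 with $p$ for frost and $q$ for heavy traffic:
$$\Gamma=\{\mathsf{Pr}(p)\le\tfrac12,\ \mathsf{Pr}(q)\le\tfrac12\},\qquad \delta=\mathsf{Pr}(p\wedge q)\ge\tfrac15,\qquad \mathsf H=\{p,q\}.$$
There is no sufficient solution at any precision. The conjunction of $\mathsf{Pr}(p)\approx0.5$ and $\mathsf{Pr}(q)\approx0.4$ is an entropic solution at precision $10$. Indeed, the product distribution is a $10$-model and uniquely maximises entropy.

For sufficient and full solutions, leaving $n$ free preserves decidability. A PIT needs at most two bounds per hypothesis, so both existence questions are sentences of linear arithmetic. Such sentences are decidable and have the same truth value over $\mathbb Q$ and $\mathbb R$.

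For a given $n$, the existence of entropic solutions is decidable too. There are finitely many candidates up to equivalence. Entropies are compared by comparing the integers $\prod_w x_w^{x_w}$, where $x_w=n\mu(w)$. Hence, with $n$ free, the problem is in $\Sigma^0_1$.

## 4 Undecidability of Entropic Abduction

### 4.1 Solution Existence

Our main result is that one hypothesis suffices to represent every recursively enumerable set.

**Theorem 1.** *Let $S$ be a recursively enumerable set of positive integers. There are a linear theory $\Gamma$, a variable $h$, and a computable sequence $(\delta_a)_{a\ge1}$ of conjunctions of three linear equations with the following properties.*

1. *If $a\in S$, then for some $n$ and $c\in\mathcal V_n$, the theory $\Gamma\cup\{\mathsf{Pr}(h)\approx c\}$ has exactly one entropy-maximal $n$-model, and it satisfies $\delta_a$.*
2. *If $a\notin S$, then for every $n$ and every PIT $\eta$ over $\{h\}$, no entropy-maximal $n$-model of $\Gamma\cup\{\eta\}$ satisfies $\delta_a$.*

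*In particular, the existence of entropic solutions is $\Sigma^0_1$-complete, even for a fixed linear theory and one hypothesis.*

The proof has three ingredients.

First, maximising entropy makes events independent. A linear theory can thus make the optimal counts approximate $N\varepsilon,N\varepsilon^2,\ldots,N\varepsilon^r$, where $N$ is proportional to $n$ and $\varepsilon$ is set by the hypothesis. Rounding these numbers to integers exposes the digits of $N$ in base $1/\varepsilon$. So one frequency encodes an arbitrary tuple of integers. Leibman (2012) uses rounding for a similar purpose in his work on generalised polynomials.

Second, we give the distribution a choice between two tables that differ by one record in each of several worlds. Their difference in entropy is designed so that its Taylor expansion vanishes to high order, apart from one prescribed polynomial. The preferred table reveals the sign of that polynomial.

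Third, the worlds used for this test also contribute entropy, and could shift the counts being tested. We prevent this by placing each of them in a product distribution of its own.

**Corollary 1.** *No computable function of the problem bounds the least precision of an entropic solution, even for a fixed linear theory and one hypothesis.*

### 4.2 Relevance for Full Solutions

Theorem 1 has a consequence that does not mention entropic solutions. Read $\mathsf{Pr}(h)\approx c$ as the *observation* that $h$ occurred in $cn$ out of $n$ records. We may ask whether any such observation gives an event $o$ a role in the best explanation.

**Corollary 2.** *No algorithm, given an $\mathsf{FP}$-theory $\Gamma$ and variables $h,o$, distinguishes the following two cases, even under the promise that one of them holds.*

1. *For some $n$ and $c\in\mathcal V_n$, the problem $\langle\Gamma,\mathsf{Pr}(h)\approx c,\{h\}\rangle$ has CEM solutions at precision $n$, and all of them give $o$ probability $1$.*
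2. *For all $n$ and $c\in\mathcal V_n$, all CEM solutions of this problem at precision $n$ give $o$ probability $0$.*

## 5 Other Prioritisations of Solutions

One might hope to regain decidability by changing the preference. In this section $g$ is fixed, and the number of hypotheses is unrestricted.

### 5.1 Linear Theories

**Theorem 2.** *Let $g$ be a cost function. For problems with linear theories, the existence of $g$-solutions is decidable if and only if $g$ is a quadratic polynomial. For every other $g$, it is $\Sigma^0_1$-hard with a fixed linear theory and a fixed set of hypotheses.*

The reason is that optimality under linear constraints is determined by finitely many local changes to the table. For quadratic $g$, the cost of each change is linear in the counts, so Presburger arithmetic applies. Otherwise $g'''$ contributes products of counts, and we can test multiplication.

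**Example 3.** Maximising the Rényi entropy of order $q\in(0,\infty)$ amounts to taking $g(x)=-x^q$ for $q<1$, $g(x)=x\ln x$ for $q=1$, and $g(x)=x^q$ for $q>1$. On linear theories, solution existence is therefore decidable exactly when $q=2$.

### 5.2 Arbitrary Theories

Disjunctions let a theory offer a choice between distant tables. This removes the remaining decidable case.

**Theorem 3.** *For every cost function $g$, the existence of $g$-solutions is $\Sigma^0_1$-hard, even for a fixed $\mathsf{FP}$-theory and a fixed set of hypotheses.*

## 6 Real-Valued Models and Conditional Hypotheses

So far, preferred models have been frequency tables, as full solutions are. Maximum-entropy reasoning is also commonly carried out over all real-valued distributions, with conditional probabilities as premises.

**Definition 5.** A *conditional abduction problem* is a triple $\langle\Gamma,\delta,\mathsf H\rangle$ in which $\mathsf H$ is a finite set of conditionals $(\phi\mid\psi)$. A *solution* is a finite conjunction $\eta$ of constraints $\mathsf{Pr}(\phi\wedge\psi)\diamond c\cdot\mathsf{Pr}(\psi)$, with $(\phi\mid\psi)\in\mathsf H$ and $c$ rational, such that entropy attains a maximum over the real-valued models of $\Gamma\cup\{\eta\}$ and every maximiser satisfies $\delta$.

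**Theorem 4.** *The existence of solutions to conditional abduction problems is $\Sigma^0_1$-hard, even for $\Gamma=\varnothing$ and fixed $\mathsf H$.*

The integers already appear with two variables. Take the hypotheses $(q\mid p)$ and $(q\mid\top)$, and observe that all four worlds have positive probability and that $p$ has probability $\frac23$ given $q$. The odds of $q$ given $p$ that arise from solutions are exactly the positive integers.

This happens because the entropy-maximal model computes an exponential function. Exponential Diophantine equations over $\mathbb Q$ are known to be undecidable (Prunescu 2020). The recently announced negative solution of Hilbert's tenth problem over $\mathbb Q$ (OpenAI 2026) would offer another route for real-valued models, with one hypothesis per unknown. None of our proofs uses it.

## 7 Conclusion and Future Work

The bound on precision can be dropped without losing decidability for sufficient and full solutions. This fails once entropy takes part in the entailment, even with one hypothesis. Among the preferences of Definition 4, only least squares on linear theories remains decidable.

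Two questions are left open. First, Theorem 1 varies both the precision and one frequency. Is it decidable whether the CEM solutions for a *fixed* observation satisfy a given formula at every precision? Second, our reduction to one hypothesis relies on the additivity of Shannon entropy. We do not know whether one hypothesis suffices for the other non-quadratic cost functions.

## A Proofs of Section 4

### A.1 Cell Systems and Tests

We first describe how a linear theory stores integers.

**Definition 6.** A *cell system* is a list $y_1,\ldots,y_k$ of integer linear forms (*cells*) in unknowns $v_1,\ldots,v_m$, with repetitions allowed, such that

- the zero form occurs in the list;
- $y_1+\dots+y_k=0$;
- each unknown is an integer combination $v_i=\sum_j c_{ij}y_j$ of the cells.

Given a rational $t\in(0,\frac1k]$, take variables $p_1,\ldots,p_k$ and put $V_i=\sum_jc_{ij}(\mathsf{Pr}(p_j)-t)$. The *theory of the system* consists of $\mathsf{Pr}(p_i\wedge p_j)=0$ for $i\ne j$ and $\mathsf{Pr}(p_j)=t+y_j(V)$ for all $j$.

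**Lemma 1.** *This theory has $n$-models only if $N=tn$ is an integer. In that case, $v=nV$ gives a bijection between its $n$-models and the integer vectors $v$ with $N+y_j(v)\ge0$ for all $j$. Up to an additive constant, the cost of the model is $\sum_jg\big((N+y_j(v))/n\big)$.*

*Proof.* The zero cell has probability $t$, so $N$ is an integer. Hence so is every $nV_i$. The world $\{p_j\}$ has probability $(N+y_j(v))/n$. Since the cells sum to zero, the empty world has the constant probability $1-kt$. All other worlds have probability $0$. Conversely, these probabilities define an $n$-model with $nV=v$. ∎

We may add *side conditions*, which are homogeneous linear conditions on $v$ and $N$ with rational coefficients. They become linear constraints on replacing $v$ by $V$ and $N$ by $t$. We write observations in the same way.

**Definition 7.** Let $u$ be an unknown and let $y_j^+,y_j^-$, for $1\le j\le q$, be integer linear forms. The *test* on these forms consists of a new unknown $b$, the side condition $0\le b\le u$, and the cells $y_j^++b$ and $y_j^-+u-b$.

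The sum of these cells does not depend on $b$. If $u=1$, then changing $b$ from $0$ to $1$ changes the cost by
$$\sum_j\big(\ell(y_j^+)-\ell(y_j^-)\big),\qquad\text{where }\ \ell(y)=g\Big(\frac{N+y+1}n\Big)-g\Big(\frac{N+y}n\Big).\tag{1}$$

In the rest of Appendix A, $g(x)=x\ln x$. For fixed $n$, minimising the cost is then equivalent to minimising $\sum_jf(N+y_j)$, where $f(s)=s\ln s$. We use this rescaled cost.

### A.2 Three Lemmas

The unknowns are now $x=(x_1,\ldots,x_r)$ and $u$. Let $e_j$ be the $j$th elementary symmetric polynomial. For $\lambda\in\mathbb Z^r$ and $\gamma\in\mathbb Z$, call the form
$$y_{\lambda,\gamma}=\sum_{j=1}^re_j(\lambda)x_j+\gamma u$$
*admissible*. The *block* of $(\lambda,\gamma)$ is the list of the $2^{r+1}$ forms obtained by independently changing the signs of $\lambda_1,\ldots,\lambda_r,\gamma$. The forms of a block sum to zero, and the cost of a block is an even function of $u$.

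Given $N$ and $x_1$, put
$$\varepsilon=x_1/N,\qquad x^*=(N\varepsilon,N\varepsilon^2,\ldots,N\varepsilon^r),\qquad v^*=(x^*,0).$$

**Lemma 2.** *If $|\lambda_i\varepsilon|<1$ for all $i$, then the partial derivatives of the cost of the block of $(\lambda,\gamma)$ with respect to $x_2,\ldots,x_r,u$ vanish at $v^*$.*

*Proof.* For $u$, this follows from evenness. For $\sigma\in\{\pm1\}^r$, write $\sigma\lambda=(\sigma_1\lambda_1,\ldots,\sigma_r\lambda_r)$. Then
$$N+y_{\sigma\lambda,\pm\gamma}(v^*)=N\prod_i(1+\sigma_i\lambda_i\varepsilon).$$
So the derivative with respect to $x_j$ is
$$2\sum_{\sigma}e_j(\sigma\lambda)\Big(1+\ln N+\sum_i\ln(1+\sigma_i\lambda_i\varepsilon)\Big).$$
For $j\ge2$, each monomial of $e_j(\sigma\lambda)$ contains at least two distinct signs. Each term in the parentheses depends on at most one sign. Every product therefore sums to zero over $\sigma$. ∎

**Lemma 3.** *Let $Q\in\mathbb Z[x,u]$ be a nonzero homogeneous polynomial of degree $d$, where $1\le d\le M$. There are admissible forms $y_1^\pm,\ldots,y_q^\pm$ and an integer $C\ge1$ such that, for $1\le e\le M$,*
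$$\sum_{j=1}^q\big((y_j^+)^e-(y_j^-)^e\big)=\begin{cases}CQ&\text{if }e=d,\\0&\text{otherwise.}\end{cases}$$

*Proof.* We claim that the polynomials $1+y+\dots+y^M$, with $y$ admissible, span all rational polynomials in $x,u$ of degree at most $M$. Otherwise some nonzero linear functional $L$ vanishes on them.

For a general form $y=\xi_1x_1+\dots+\xi_rx_r+\xi_{r+1}u$, the value $L(1+y+\dots+y^M)$ is a polynomial in $\xi$. Its coefficients are positive multiples of the values of $L$ on monomials, so it is nonzero. It vanishes at $(e_1(\lambda),\ldots,e_r(\lambda),\gamma)$ for all integer $\lambda,\gamma$, hence identically in $\lambda,\gamma$. This contradicts the algebraic independence of $e_1,\ldots,e_r$.

Now express $Q$ in this spanning set and clear denominators. List the forms with positive and with negative coefficients, with multiplicity. Comparing homogeneous components gives the identities. The component of degree $0$ shows that the two lists have equal length. ∎

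Let $P(a,z_1,\ldots,z_s)$, with $s\ge1$, represent $S$ as in Fact 2. Put $r=2s+3$ and
$$z_i(x)=x_{r-1}x_{2i-1}-x_{r-2}x_{2i},\qquad \widehat P(x)=P\big(x_{r-1},z_1(x),\ldots,z_s(x)\big).$$

**Lemma 4.** *If $a\in S$, there is a sequence of pairs $(N,x)\in\mathbb Z_{>0}\times\mathbb Z^r$ with $x_r=0$, $x_{r-1}=a$, and $\widehat P(x)=0$, along which $N\to\infty$, $x/N\to0$, and $x-x^*\to0$.*

*Proof.* Fix $z$ with $P(a,z)=0$. Let $W\to\infty$ through the integers congruent to $1$ modulo $a$, and put $\beta=W/a$. Set $x_r=0$, $x_{r-1}=a$, and $x_{r-2}=W$. For $i=s,\ldots,1$, choose an integer $x_{2i}\equiv-z_i\pmod a$ within distance $a$ of $\beta x_{2i+1}$, and set
$$x_{2i-1}=(Wx_{2i}+z_i)/a.$$
This is an integer, and $z_i(x)=z_i$. Finally, let $N=\lfloor\beta x_1\rfloor$.

With constants depending on $a$ and $z$, we have $x_j=\beta x_{j+1}+O(1)$ for $1\le j<r$. Hence $x_j\sim a\beta^{r-1-j}$ for $j<r$, and $N\sim a\beta^{r-1}$. This gives the first two limits.

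The same recurrence gives $x_1\beta^{1-j}=x_j+O(1/\beta)$ for $1\le j\le r$. Since $\varepsilon=\beta^{-1}\big(1+O(1/(\beta x_1))\big)$,
$$x_j^*=x_1\varepsilon^{j-1}=x_1\beta^{1-j}+O(\beta^{-j})=x_j+O(1/\beta).\qquad∎$$

### A.3 Proof of Theorem 1

**Construction.** Choose a homogeneous $Q\in\mathbb Z[x,u]$ of degree $d\ge1$ with
$$Q(x,1)=1-2\widehat P(x)^2.$$
For integer $x$, this value is $1$ if $\widehat P(x)=0$, and at most $-1$ otherwise. Apply Lemma 3 to $(-1)^{d-1}Q$ with $M=r(d+1)$, obtaining forms $y_j^\pm$ and an integer $C$.

The *main blocks* are the block of $((0,\ldots,0),1)$ and, for $0\le j\le r$, the block of $((1,\ldots,1,0,\ldots,0),0)$ with $j$ ones. Our list of cells consists of

- $R$ copies of each main block;
- for each $j$, a block containing $y_j^+$, with one occurrence of this form replaced by $y_j^++b$;
- for each $j$, a block containing the admissible form $y_j^-+u$, with one occurrence of it replaced by $y_j^-+u-b$.

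The cells sum to zero. They include $0$, $u$, and the unitriangular family $\sum_{i=1}^j\binom jix_i$ for $1\le j\le r$. Thus $x_1,\ldots,x_r,u$, and then $b$, are integer combinations of cells, and we have a cell system.

Let $\Gamma$ be its theory for $t=1/k$, where $k$ is the number of cells, with the side conditions
$$0<u\le\rho N,\qquad 0\le b\le u,\qquad |x_j|\le\rho N\quad(1\le j\le r).$$
The integer $R$ and the rational $\rho>0$ are chosen below. Let $h$ be the variable of a cell equal to $x_1$. Let $\delta_a$ say that
$$b=0,\qquad x_r=0,\qquad x_{r-1}=a\,u.$$

**Estimates.** Write $v=(x,u)$. Call a real point $(v,b)$ *small* if it satisfies the side conditions, with $u=0$ also allowed. Choose a rational $\rho_0\in(0,1)$ so that $|\lambda_i|\rho_0<1$ in every block and, for $\rho\le\rho_0$, all cells and all $y_j^\pm$ have absolute value at most $N/2$ at small points. Every integer point satisfying the side conditions then gives an $n$-model, where $n=kN$.

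The cost is
$$F(v,b)=R\,\Phi_0(v)+\Phi_1(v)+\Psi(v,b).$$
Here $\Phi_0$ is the cost of one copy of the main blocks, $\Phi_1$ is the cost of the other blocks at $b=0$, and $\Psi(v,0)=0$.

Fix $N$ and $x_1$, let $(v,0)$ be small, and put $\Delta=v-v^*$. The point $(v^*,0)$ is small too, and the first coordinate of $\Delta$ is zero. At small points, $f''(N+y)\in[\frac2{3N},\frac2N]$ for every cell $y$. Moreover, the forms in the main blocks span all forms in $v$. By Lemma 2 and Taylor's formula, there are constants $0<c_1\le1\le c_2$ with
$$c_1\|\Delta\|^2\le N\big(\Phi_0(v)-\Phi_0(v^*)\big)\le c_2\|\Delta\|^2,\tag{2}$$
$$0\le N\big(\Phi_1(v)-\Phi_1(v^*)\big)\le c_2\|\Delta\|^2.\tag{3}$$
The norm is Euclidean. Next,
$$\partial_b\Psi(v,b)=\sum_j\big(\ln(N+y_j^++b)-\ln(N+y_j^-+u-b)\big).$$
All arguments of the logarithms are at least $N/2$. After enlarging $c_2$, we therefore have, for small points,
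$$|\partial_b\Psi(v,b)-\partial_b\Psi(v',b')|\le\frac{c_2}{3N}\big(\|v-v'\|+|b-b'|\big).\tag{4}$$
The constants $\rho_0,c_1,c_2$ do not depend on $R$, $N$, $a$, or $\rho\le\rho_0$. Fix an integer $R>6c_2/c_1$, and put $c_3=\sqrt{2(r+1)c_2/c_1}$, so that $c_3\ge2$.

Let $T(x)=\Psi((x,1),1)$, the cost of switching $b$ from $0$ to $1$ when $u=1$.

**Claim.** *There is $N_0$, independent of $\rho\le\rho_0$, with the following property. Suppose $N\ge N_0$, $x$ is an integer vector with $x_r=0$, the point $((x,1),0)$ is small, and $\|x-x^*\|\le c_3$. Then $T(x)>0$ if $\widehat P(x)=0$, and $T(x)<0$ otherwise.*

Indeed, $x_r=0$ gives $N|\varepsilon|^r\le c_3$. Also $|x_j|\le N|\varepsilon|+c_3$ for all $j$. Hence $|y_j^\pm(x,1)|/N=O(N^{-1/r})$, uniformly. Now
$$T(x)=\int_0^1\sum_j\big(\ln(N+\xi+y_j^+)-\ln(N+\xi+y_j^-)\big)\,d\xi.$$
Expand each logarithm about $N+\xi$ to order $M$. By the choice of the forms, only the terms of order $d$ survive. The remainder is $O(N^{-(M+1)/r})$. Thus
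$$T(x)=\frac Cd\,Q(x,1)\int_0^1\frac{d\xi}{(N+\xi)^d}+O(N^{-d-1}).$$
The first term has the sign of $Q(x,1)$ and absolute value at least $(N+1)^{-d}/d$. This proves the claim.

Take $N_0$ to be a positive integer and fix $\rho=\min(\rho_0,1/N_0)$. This completes the definition of $\Gamma$, which does not depend on $a$. In every $n$-model we have $1\le u\le\rho N$, so $N\ge N_0$.

**Proof of Item 2.** Suppose an entropy-maximal $n$-model $(v,b)$ of $\Gamma\cup\{\eta\}$ satisfies $\delta_a$. We show that $a\in S$.

The PIT $\eta$ constrains only $x_1$. So the model has least cost among all $n$-models of $\Gamma$ with the same $x_1$. By $\delta_a$, we have $b=0$. At $b=0$, the cost is even and strictly convex in $u$. Hence $u=1$.

Let $v'$ be obtained by rounding $x^*$ to a nearest integer vector and setting $u=1$. Since $|x_j^*|\le|x_1|$, the point $(v',0)$ satisfies the side conditions. It has the same $x_1$, and $\|v'-v^*\|^2\le r+1$. From $F(v,0)\le F(v',0)$, (2), and (3), we obtain
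$$Rc_1\|v-v^*\|^2\le(R+1)c_2(r+1).$$
So $\|x-x^*\|\le c_3$. Since $x_r=0$, the claim applies.

Switching $b$ to $1$ is permitted and cannot lower the cost, so $T(x)\ge0$. Therefore $\widehat P(x)=0$. As $x_{r-1}=a$, this gives $a\in S$.

**Proof of Item 1.** Let $a\in S$, and let $(N,x^\circ)$ run through the sequence of Lemma 4. Put $v^\circ=(x^\circ,1)$, $n=kN$, and $c=(N+x_1^\circ)/n$.

Far enough along the sequence, $(v^\circ,0)$ is an $n$-model of $\Gamma\cup\{\mathsf{Pr}(h)\approx c\}$ and satisfies $\delta_a$. The claim gives $T(x^\circ)>0$, so it is strictly cheaper than $(v^\circ,1)$.

Consider any $n$-model $(v,b)$ of this theory with $v\ne v^\circ$, and put $\Delta=v-v^*$. Below, $o(1)$ is taken along the sequence and is uniform in $(v,b)$. Either $u\ge2$, or $u=1$ and $x\ne x^\circ$. In both cases
$$\|\Delta\|^2\ge2-o(1),\qquad\text{whereas}\qquad\|v^\circ-v^*\|^2=1+o(1).$$
We bound the three parts of the cost separately.

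*The main blocks.* The function $\Phi_0$ is the sum of a function of $x$ and of $2^r\big(f(N+u)+f(N-u)\big)$. The derivative of the latter is at least $2u/N$ for $u\ge0$. Applying (2) at $(x,0)$ and $(x^\circ,0)$, we eventually get
$$N\big(\Phi_0(v)-\Phi_0(v^\circ)\big)\ge c_1\|x-x^*\|^2+(u^2-1)-o(1)\ge c_1(\|\Delta\|^2-1)-o(1)\ge\tfrac{c_1}3\|\Delta\|^2.$$

*The other blocks.* By (3), eventually
$$N\big(\Phi_1(v)-\Phi_1(v^\circ)\big)\ge-c_2\|v^\circ-v^*\|^2\ge-c_2\|\Delta\|^2.$$

*The test.* We have $\int_0^1\partial_b\Psi(v^\circ,\xi)\,d\xi=T(x^\circ)>0$. For $b'\in[0,u]$ and $\xi\in[0,1]$, eventually $\|v-v^\circ\|+|b'-\xi|\le3\|\Delta\|$. So (4) gives $\partial_b\Psi(v,b')\ge-c_2\|\Delta\|/N$. Integrating up to $b\le u\le\|\Delta\|$ yields
$$N\Psi(v,b)\ge-c_2\|\Delta\|^2.$$

Altogether,
$$N\big(F(v,b)-F(v^\circ,0)\big)\ge\big(\tfrac{Rc_1}3-2c_2\big)\|\Delta\|^2>0.$$
Thus, far enough along the sequence, $(v^\circ,0)$ is the unique entropy-maximal $n$-model.

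Items 1 and 2 show that $\langle\Gamma,\delta_a,\{h\}\rangle$ has an entropic solution iff $a\in S$. Taking $S$ to be $\Sigma^0_1$-complete gives hardness. Membership was shown in Section 3. ∎

### A.4 Proofs of the Corollaries

*Proof of Corollary 1.* Existence at a given precision is decidable. A computable bound would therefore contradict Theorem 1. ∎

*Proof of Corollary 2.* Apply Theorem 1 to an undecidable $S$, and take a fresh variable $o$. Let $\Gamma_a$ extend $\Gamma$ by the formula saying: either $\delta_a$ holds and $\mathsf{Pr}(o)=1$, or $\delta_a$ fails and $\mathsf{Pr}(o)=0$.

Every $n$-model of $\Gamma$ extends uniquely to an $n$-model of $\Gamma_a$, with the same entropy. These models have at most $k$ worlds of positive probability, and $\Gamma$ mentions the $k$ events $p_j$. So all of them have concise descriptions, and the CEM solutions describe exactly the entropy-maximal $n$-models. By Theorem 1, Case 1 holds if $a\in S$, and Case 2 holds otherwise. ∎

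## B Proofs of Section 5

### B.1 Proof of Theorem 2: Quadratic Costs

We use the following optimality criterion.

**Fact 3** (Graver 1975; Murota, Saito, and Weismantel 2004). From an integer matrix $A$, one can compute a finite set $\mathcal G$ of integer vectors with this property. For every integer vector $\beta$ and every separable convex $F$, an integer point $x$ with $Ax\le\beta$ minimises $F$ over all such points iff $F(x+d)\ge F(x)$ for every $d\in\mathcal G$ with $A(x+d)\le\beta$. (One takes the projection of the Graver basis of $(A\mid I)$.)

Let $g$ be quadratic, and describe an $n$-model by its counts $x_w=n\mu(w)$. As $\sum_wx_w=n$, minimising the cost means minimising $\sum_wx_w^2$.

A PIT with constants in $\mathcal V_n$ that has an $n$-model is equivalent, on $n$-models, to bounds
$$l_\tau\le\sum_{w\models\tau}x_w\le l'_\tau\qquad(\tau\in\mathsf H)$$
with integers $l_\tau,l'_\tau\in[0,n]$. Conversely, all such bounds are expressed by PITs.

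Clear denominators in $\Gamma$, and turn strict inequalities between integers into non-strict ones. The $n$-models of $\Gamma\cup\{\eta\}$ are then the integer solutions of $Ax\le\beta$. Here $A$ depends only on the problem, and $\beta$ is affine in $n,l,l'$.

By Fact 3, such an $x$ has least cost iff
$$A(x+d)\le\beta\ \Longrightarrow\ 2\,x\cdot d+d\cdot d\ge0\qquad\text{for all }d\in\mathcal G.$$
This is a Presburger formula in $x,n,l,l'$. By Fact 1, so is the statement that $x/n$ satisfies $\delta$. The existence of a $g$-solution is therefore a computable sentence of Presburger arithmetic, and hence decidable. ∎

### B.2 Proof of Theorem 2: Non-Quadratic Costs

**Construction.** Take a normal system in $z_1,\ldots,z_r$ representing a $\Sigma^0_1$-complete set $S$. The *parameters* are the unknowns $u,z_0,z_1,\ldots,z_r$. Put $Z=z_1+\dots+z_r$.

A *comparison* is a quadruple $\langle\alpha_1,\alpha_2;\beta_1,\beta_2\rangle$ of forms in the parameters. It is meant to express $\alpha_1\alpha_2\le\beta_1\beta_2$. We use the *size comparison* $\langle Z,Z;z_0,u\rangle$ and, for every equation $z_iz_j=z_k$, the two *product comparisons*
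$$\langle2z_i,\,z_j;\ 2z_k+u,\,u\rangle\qquad\text{and}\qquad\langle2z_k-u,\,u;\ 2z_i,\,z_j\rangle.$$
Each comparison receives a test on the triples
$$y^+=(\beta_1+\beta_2,\ \alpha_1,\ \alpha_2),\qquad y^-=(\alpha_1+\alpha_2,\ \beta_1,\ \beta_2).$$

The cells are the following:

- $0$ and each parameter;
- $b_0$ and $u-b_0$, for a new unknown $b_0$;
- the cells of the tests;
- minus the sum of all the preceding cells.

The last cell depends only on the parameters. This list is a cell system.

Since $g$ is analytic and not quadratic, $g'''$ vanishes identically on no interval. Choose a rational $t>0$, at most the reciprocal of the number of cells, with $\kappa=g'''(t)\ne0$. If $\kappa<0$, interchange $y^+$ and $y^-$ in every test. This does not change the number of cells. Choose $K\ge1$ with
$$|g'''(\xi)/\kappa-1|\le K(\xi-t)\qquad\text{for }\xi\in[t,\tfrac32t].$$

Besides those of the tests, the side conditions are
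$$0<u\le z_i\le\rho N\quad(0\le i\le r),\qquad 0\le2b_0\le u.$$
Take a rational $\rho>0$ so small that $K(2r+1)\rho\le\frac13$ and $70K\rho<1$, and that all cells have absolute value at most $N/2$ under the side conditions.

The hypotheses are the variables of the parameter cells. The observation $\delta_a$ says that

- $b_0$ and the unknowns of all tests are $0$;
- $z_1=au$;
- the additive equations of the system hold;
- $z_i=u$ for every equation $z_i=1$.

**What a test measures.** Suppose $u=1$. With $\ell$ as in (1),
$$\ell(\alpha_1+\alpha_2)-\ell(\alpha_1)-\ell(\alpha_2)+\ell(0)=\frac1{n^3}\int_0^{\alpha_1}\!\!\int_0^{\alpha_2}\!\!\int_0^1g'''\Big(t+\frac{\xi_1+\xi_2+\xi_3}n\Big)\,d\xi_3\,d\xi_2\,d\xi_1,$$
and likewise for $\beta_1,\beta_2$. The arguments of $g'''$ lie in $[t,\frac32t]$ by the bound on the cells. So switching the unknown of a test from $0$ to $1$ changes the cost by
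$$\frac{|\kappa|}{n^3}\big(\beta_1\beta_2(1+e')-\alpha_1\alpha_2(1+e)\big),\tag{5}$$
where $|e|\le K(\alpha_1+\alpha_2+1)/n$ and $|e'|\le K(\beta_1+\beta_2+1)/n$.

**From $a\in S$ to a solution.** Take a solution of the normal system with $z_1=a$, and put $u=1$ and $z_0=Z^2+1$. Let $n$ be large with $tn$ an integer, and let $\eta$ fix these values of the parameters. The side conditions force $b_0=0$.

Every comparison has $\alpha_1\alpha_2<\beta_1\beta_2$, so (5) is positive for large $n$. Different tests affect disjoint sets of cells. Hence the unique model of least cost has all test unknowns equal to $0$, and it satisfies $\delta_a$.

**From a solution to $a\in S$.** Let $\eta$ be a $g$-solution at precision $n$, and take an $n$-model of least cost. It satisfies $\delta_a$. Changing $b_0$ or the unknown of a test preserves $\eta$.

If $u\ge2$, then setting $b_0=1$ is permitted and lowers the cost, by strict convexity. So $u=1$. It follows that (5) is nonnegative for every comparison.

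In the size comparison, both errors are at most $K(2r+1)\rho\le\frac13$. Hence $Z^2\le2z_0\le2\rho n$. In a product comparison, both errors are therefore at most
$$\theta=5KZ/n\le10K\rho/Z<1.$$

Suppose a product comparison has $\alpha_1\alpha_2\ge B+1$, where $B=\beta_1\beta_2$. Then $B\le3Z$, since either $B=2z_k+1$ or $B<2z_k-1$. By (5), $(B+1)(1-\theta)\le B(1+\theta)$. Thus
$$1\le(2B+1)\theta\le7Z\theta\le70K\rho<1,$$
a contradiction.

So $2z_k-1\le2z_iz_j\le2z_k+1$ for every product equation, which means $z_iz_j=z_k$. The other equations and $z_1=a$ follow from $\delta_a$. Hence $a\in S$. ∎

### B.3 Proof of Theorem 3

By Theorem 2, we may assume that $g$ is quadratic. Its leading coefficient $\gamma$ is positive.

Modify the construction of B.2 by replacing each test with three new unknowns, each of which is a cell. Add the disjunctive side condition that this triple equals
$$(\alpha_1+\alpha_2,\ \beta_1,\ \beta_2)\qquad\text{or}\qquad(\beta_1+\beta_2,\ \alpha_1,\ \alpha_2).$$
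This is an $\mathsf{FP}$-formula by Fact 1. The observation now requires the first alternative, where it previously required the unknown of the test to be $0$. Let $t$ be the reciprocal of the number of cells. Choose $\rho$ so that all cells have absolute value at most $N/2$.

The two triples have the same sum, so the last cell is unaffected by the choice. The cost of the second alternative minus that of the first is exactly
$$2\gamma(\beta_1\beta_2-\alpha_1\alpha_2)/n^2.$$
A model of least cost satisfying $\delta_a$ has $u=1$, as before, and $\alpha_1\alpha_2\le\beta_1\beta_2$ in every comparison. Thus $a\in S$. Conversely, if $a\in S$, the parameters chosen in B.2 make all these inequalities strict. The unique model of least cost then satisfies $\delta_a$. ∎

## C Proofs of Section 6

*Proof of Theorem 4.* Take a normal system in $z_1,\ldots,z_r$ representing a $\Sigma^0_1$-complete set $S$. Use variables $p_i,q_i$ and hypotheses $(q_i\mid p_i)$ and $(q_i\mid\top)$, for $1\le i\le r$.

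Each constraint in a candidate $\eta$ concerns one pair $p_i,q_i$. Entropy is subadditive, with equality only under independence. So an entropy-maximal model of $\eta$ is the product of its marginals on the pairs, and each marginal maximises entropy under its own constraints.

**One pair.** Let $\mu_1,\mu_2,\mu_3,\mu_4$ be the probabilities of $p\wedge q$, $p\wedge\neg q$, $\neg p\wedge\neg q$, and $\neg p\wedge q$. Suppose this marginal is entropy-maximal and
$$\mu_1,\mu_2,\mu_3,\mu_4>0,\qquad\mu_1=2\mu_4.\tag{6}$$
Put $z=\mu_1/\mu_2$. Moving in the direction $\pm(z,1,-1,-z)$ preserves both $\mathsf{Pr}(q)$ and the probability of $q$ given $p$. The derivative of entropy in this direction must vanish:
$$z\ln\mu_1+\ln\mu_2-\ln\mu_3-z\ln\mu_4=0.$$
Hence the marginal is proportional to $(z,1,2^z,z/2)$.

Moving a little mass from the first world to the fourth raises entropy and preserves $\mathsf{Pr}(q)$. So some constraint on $(q\mid p)$ is tight, and $z$ is rational. Since $2^z>z/2$, moving a little mass from the third world to the fourth also raises entropy, and it preserves the conditional probability. So some constraint on $\mathsf{Pr}(q)$ is tight, and
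$$\mathsf{Pr}(q)=\frac{3z/2}{1+3z/2+2^z}$$
is rational. Thus $z$ and $2^z$ are both rational. By unique factorisation, $z$ is a positive integer.

Conversely, let $z$ be a positive integer and normalise $(z,1,2^z,z/2)$. Both hypotheses have rational values in this distribution. Fixing those values leaves a segment with direction $(z,1,-1,-z)$, on which the distribution is a stationary point of entropy. By strict concavity it is the unique maximiser, and it satisfies (6).

**The reduction.** The observation $\delta_a$ contains (6) for every pair. It also contains $z_1=a$ and the equations of the normal system, rewritten as follows. Substitute $z_i=\mu_1^i/\mu_2^i$, where the superscript indicates the pair, and clear denominators. The indices in each equation are distinct, so each monomial is a product of probabilities from distinct pairs. Replace it by the probability of the corresponding conjunction.

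The result is a conjunction of linear constraints. On product distributions satisfying (6), it is equivalent to the original equations. By the analysis of one pair, $\langle\varnothing,\delta_a,\mathsf H\rangle$ has a solution iff the normal system has a positive integer solution with $z_1=a$, that is, iff $a\in S$. ∎
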